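\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[2][]{\|{#2}\|_{#1}}
\newcommand{\scp}[2]{\langle{#1},\, {#2}\rangle}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Fail}{\mathcal{F}}
\newcommand{\kmin}{\underline{\kappa}}
\newcommand{\xtop}{x_{\mathrm{top}}}
\newcommand{\xlow}{x_{\mathrm{low}}}

\title{Termination of the inner loop in the projection proximal-point
  algorithm for $\ell^1$-minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
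  The projection proximal-point algorithm for $\ell^1$-penalized least
  squares solves its subproblems up to a relative error. It was
  reported to work best if this is done by the generalized conditional
  gradient method. That method converges linearly, but the error test
  also needs it to find the exact support. We ask whether it does.

  Let $\kappa$ be the largest eigenvalue of the active Gram matrix,
  divided by the proximal parameter. For non-degenerate problems we
  show that the support is found from every starting point if and only
  if $\kappa\le 1/2$. Under a condition on the smallest eigenvalue
  there is a second sharp threshold at $(1+\sqrt5)/4$. Between the two
  thresholds the inner loop runs forever on an open set. Above the
  second one the step-sizes are chaotic, and almost every starting
  point near the solution succeeds. With exact line search the
  proportion of failures near the solution tends to zero, whatever the
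  spectrum.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Given a bounded linear operator $K$ from $\ell^2$ into a Hilbert space
$H$, data $g\in H$ and $\alpha>0$, we are concerned with the problem
\begin{equation*}
  \min_{u\in\ell^2}\Psi(u),\qquad
  \Psi(u)=\tfrac12\norm{Ku-g}^2+\alpha\norm[1]{u}.
\end{equation*}
Finite index sets are allowed as well. Lorenz~\cite{lorenz} treats this
problem by the method of Solodov and Svaiter~\cite{solodov}. At the
iterate $u^n$ an inner loop works on
\begin{equation}
  \label{eq:sub}
  \min_y \Psi(y)+\tfrac\mu2\norm{y-u^n}^2
\end{equation}
until a subgradient of this functional is relatively small, and a
projection then gives $u^{n+1}$. The better of the two inner solvers in
his experiments is the generalized conditional gradient
method~\cite{blm,hard}. He shows that both the inner and the outer
iteration converge linearly.

The aim of this article is to decide whether the inner loop ends. This
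does not follow from linear convergence. As long as an iterate has a
non-zero entry outside the support of the solution, however small, its
subgradients stay away from zero. Near the solution, a conditional
gradient step of size $s$ multiplies such an entry by $1-s$. Hence, the
question is whether the method ever chooses the step-size one.

Finite identification of the support is well known for iterated
soft-thresholding~\cite{hale}. For conditional gradient methods it
has been obtained by adding away steps~\cite{guelat,bomze1,bomze2} or
screening~\cite{sunbach}. For the plain method, the results known to us
are termination at a sharp vertex~\cite{dunn} and negative ones: the
classical Frank--Wolfe method does not identify the support in
general~\cite{bomze1}, and prescribed decaying step-sizes never remove
a wrong atom~\cite{sunbach}. We are not aware of a result for adaptive
step-sizes and a strongly convex penalty as in~\eqref{eq:sub}. Our
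approach is to study the rescaled iteration as a dynamical system. For
gradient descent this idea goes back to Akaike~\cite{akaike}, and
chaotic step-sizes have been observed there, see~\cite{pwz,doel}.

The contribution has two parts. The first one concerns identification
for non-degenerate problems. Let $I$ be the support of the solution
of~\eqref{eq:sub}, let $\kmin$ and $\kappa$ be the smallest and largest
eigenvalue of $K_I^*K_I/\mu$, and put
\[
  \kappa^*=\tfrac14(1+\sqrt5)=0.809\ldots
\]
\begin{itemize}
\item With the step-size of~\cite{lorenz}, the support is identified
  from every starting point if and only if $\kappa\le1/2$
  (Theorem~\ref{thm:iff}).
\item Let $\kmin>3\kappa-2$. The failing starting points near the
  solution form a set with interior points if $1/2<\kappa<\kappa^*$,
  and an uncountable null set if $\kappa>\kappa^*$. The latter also
  holds for each $\kappa>1$ if $\kmin$ is close to $\kappa$
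  (Theorems~\ref{thm:window} and~\ref{thm:null}).
\item With exact line search there is no such window. For every
  spectrum, the proportion of failing starting points tends to zero at
  the solution (Theorem~\ref{thm:ls}).
\end{itemize}
The second part concerns the full algorithm. We show that it can get
stuck, even for $K=\id$ in the plane and from almost every starting
point near the minimizer. Hence, the global convergence stated
in~\cite[Theorem~4.3]{lorenz} needs an additional hypothesis or a
modification. We provide both.

Section~\ref{sec:inner} recalls the inner loop and describes it near
the solution. Section~\ref{sec:ident} contains the results on
identification, and Section~\ref{sec:full} applies them to the full
algorithm. An example is worked out in Section~\ref{sec:example}, and
Section~\ref{sec:conclusion} collects what remains open.

\section{The inner loop}
\label{sec:inner}

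In this section we fix the notation and introduce coordinates in which
the inner iteration is linear, apart from the choice of the step-size.

\subsection{The generalized conditional gradient method and the error test}

Fix $\mu>0$, $\sigma\in{]0,1[}$ and an outer iterate $u\in\ell^1$. We
put
\[
  B=\tfrac1\mu K^*K,\quad L=\norm{B},\quad \lambda=\tfrac\alpha\mu,\quad
  E(y)=\tfrac1\mu\Psi(y)+\tfrac12\norm{y-u}^2
\]
and denote the minimizer of $E$ by $\bar y$. Let $S_\lambda$ be
soft-thresholding and let $\Sign$ be the multivalued sign. To
$y\in\ell^1$ we associate
\begin{gather*}
  q=u-\tfrac1\mu K^*(Ky-g),\qquad w=S_\lambda(q),\qquad d=w-y,\\
  G=\tfrac12\norm{d}^2+\lambda\norm[1]{y}-\scp{q-w}{y}.
\end{gather*}
Since $q-w\in\lambda\Sign(w)$, we have $G\ge\frac12\norm d^2$.
Moreover, $d=0$ holds exactly for $y=\bar y$. In this notation one step
of~\cite[Algorithm~3]{lorenz} reads
\begin{equation}
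  \label{eq:step}
  y^+=y+sd,\qquad s=\frac1{\max\{1,t\}},\qquad t=\frac{\scp{Bd}{d}}{G},
\end{equation}
with $t=0$ at $\bar y$. We call the step \emph{full} if $s=1$. A
superscript $+$ marks quantities after one step, and an index $k$ marks
those of the $k$-th iterate $y^k$.

With $P$ denoting the componentwise projection, the error test uses
\[
  \epsilon=\mu(\id-P_{\lambda\Sign(y)})(q-y),\qquad
  v=\mu(u-y)-\epsilon .
\]
The inner loop ends at the first $y=y^k$, $k\ge1$, for which
$\epsilon\in\ell^2$ and
\begin{equation}
  \label{eq:test}
  \norm\epsilon\le\sigma\max\{\norm v,\mu\norm{y-u}\}.
\end{equation}
Unless $v=0$ or $y=u$, the next outer iterate is
$u-\scp{v}{u-y}v/\norm v^2$. The two terms in the maximum differ by at
most $\norm\epsilon$, and hence~\eqref{eq:test} implies
\begin{equation}
  \label{eq:test2}
  \norm\epsilon\le\tfrac{\sigma}{1-\sigma}\min\{\norm v,\mu\norm{y-u}\}.
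\end{equation}

We recall the standard descent estimates, cf.~\cite{hard,bach}. If the
term $\frac1{2\mu}\norm{K\cdot-g}^2$ in $E$ is linearized at $y$, we
obtain a convex minorant of $E$ with minimizer $w$ and minimal value
$E(y)-G$. Hence, for $s\in[0,1]$,
\begin{equation}
  \label{eq:descent}
  E(y)-E(\bar y)\le G,\qquad
  E(y+sd)\le E(y)-sG+\tfrac{s^2}2\scp{Bd}{d},
\end{equation}
and the second estimate is an equality for $s=1$. The
step~\eqref{eq:step} decreases $E$ by at least $sG/2$, and $t\le2L$.
This gives
\begin{equation}
  \label{eq:linear}
  \tfrac12\norm{y^+-\bar y}^2\le E(y^+)-E(\bar y)
  \le\Bigl(1-\frac1{\max\{2,4L\}}\Bigr)\bigl(E(y)-E(\bar y)\bigr).
\end{equation}

\subsection{The iteration near the solution}
\label{sec:local}

Let $\bar q$ be the value of $q$ at $\bar y$. The set
$I=\supp\bar y=\{i:|\bar q_i|>\lambda\}$ is finite, and we denote its
complement by $J$.

\begin{definition}
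  The subproblem is \emph{non-degenerate} if $I$ and $J$ are non-empty,
  the block $A=B_{II}$ is positive definite, and
  $\delta=\inf_i\bigl||\bar q_i|-\lambda\bigr|>0$.
\end{definition}

The condition on $A$ follows from the finite basis injectivity property
assumed in~\cite{lorenz}, and $\delta>0$ is strict complementarity. We
assume non-degeneracy until the end of Section~\ref{sec:ident}. The
extreme eigenvalues of $A$ are $\kmin$ and $\kappa$.

The set $U_r=\{y:E(y)-E(\bar y)\le r^2/2\}$ is an $\ell^1$-neighborhood
of $\bar y$. By~\eqref{eq:linear} every run enters it and never leaves
it again. We take $r$ small, in particular $r\le\delta/(2+2L)$. Bounds
on $r$ and constants in $\bigO(r)$ depend only on $B$, $I$, $\lambda$
and a lower bound for $\delta$. On $U_r$ we have $\norm{y-\bar y}\le r$
and $\norm{q-\bar q}\le Lr$. Hence, $y_I$ and $w_I$ have the signs of
$\bar y_I$, and
\begin{equation}
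  \label{eq:wlocal}
  w_I=\bar y_I-(B(y-\bar y))_I,\qquad w_J=0 .
\end{equation}
We introduce the coordinates
\[
  h=y_J,\quad x=(\id+A)(y_I-\bar y_I+A^{-1}B_{IJ}h),\quad
  \rho=2\bigl(\lambda\norm[1]{h}-\scp{\bar q_J}{h}\bigr).
\]
Then $2\delta\norm[1]h\le\rho\le4\lambda\norm[1]h$. We write
$h=\rho\hat h$ and call $\hat h$ the \emph{direction} of $y$. Whenever
$y_I$ has the signs of $\bar y_I$, expansion at $\bar y$ gives
\[
  2(E(y)-E(\bar y))=\rho+\scp{(\id+B)(y-\bar y)}{y-\bar y}.
\]
Hence, there are constants $c,C>0$ such that
\begin{equation}
  \label{eq:box}
  \{\norm x^2+\rho\le cr^2\}\subset U_r\subset\{\norm x^2+\rho\le Cr^2\}.
\end{equation}

\begin{lemma}
  \label{lem:normal}
  For $y\in U_r$ and $s\in[0,1]$ the point $y+sd$ has the coordinates
  \[
    x^+=x-s(\id+A)x,\qquad h^+=(1-s)h,\qquad \rho^+=(1-s)\rho .
  \]
  Moreover, $\norm d^2=\norm x^2+\bigO(r)\rho$ and
  \[
    2\scp{Bd}{d}=2\scp{Ax}{x}+\gamma_0\rho^2,\qquad
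    2G=\norm x^2+\rho\,(1+\scp{p}{x}+\gamma_1\rho).
  \]
  Here $\gamma_0,\gamma_1\ge0$ and $p\in\RR^I$ depend on $y$ only
  through $\hat h$ and are bounded uniformly in $\hat h$.
\end{lemma}
\begin{proof}
  Let $\xi=(A^{-1}B_{IJ}\hat h,-\hat h)$, so that $(B\xi)_I=0$. We
  extend vectors in $\RR^I$ by zero. The definition of $x$
  and~\eqref{eq:wlocal} give
  \begin{equation}
    \label{eq:d}
    y-\bar y=(\id+A)^{-1}x-\rho\xi,\qquad d=-x+\rho\xi .
  \end{equation}
  This proves the update, the formula for $\norm d^2$, and the one for
  $\scp{Bd}{d}$ with $\gamma_0=2\scp{B\xi}{\xi}$. The indices in $I$ do
  not contribute to $G-\frac12\norm d^2$. Hence,
  \[
    2G=\norm d^2+\rho+2\rho\scp{(B(y-\bar y))_J}{\hat h}.
  \]
  Inserting~\eqref{eq:d} gives the claim with
  $p=2(\id+A)^{-1}B_{IJ}\hat h-2\xi_I$ and
  $\gamma_1=\norm\xi^2+\gamma_0$.
\end{proof}

For small $r$ we have $1+\scp{p}{x}+\gamma_1\rho\ge\frac12+\gamma_0\rho$.
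Hence, on $U_r$,
\begin{equation}
  \label{eq:apriori}
  t\le\max\{1,2\kappa\},\qquad\text{and}\qquad
  t\ge1\ \Longrightarrow\ \rho\le(4\kappa-2)\norm x^2 .
\end{equation}

\begin{definition}
  A run \emph{identifies the support} if $y^k_J=0$ for all large $k$.
  By $\Fail_r$ we denote the set of starting points in $U_r$ for which
  this fails.
\end{definition}

By Lemma~\ref{lem:normal}, a point of $U_r$ lies in $\Fail_r$ exactly if
$h\ne0$ and no step is full. Since the direction does not change during
a run, we measure sets for a fixed $\hat h$, by the Lebesgue measure
$|\cdot|$ in the variables $(x,\rho)$. In finite dimensions, a
measurable set which is null for every direction is a null set in the
usual sense by Fubini's theorem.

\begin{lemma}
  \label{lem:link}
  If $u\ne\bar y$ and the run identifies the support, then the inner
  loop ends. On the other hand, no $y\in U_r$ with $h\neq0$ and
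  $\norm{y-u}\le(1-\sigma)\delta/2$ passes the test~\eqref{eq:test}.
\end{lemma}
\begin{proof}
  For $y\in U_r$ with $h=0$ we have $\epsilon=\mu d$. This tends to
  zero along the run, while $\norm{y^k-u}\to\norm{\bar y-u}>0$. If
  $y_j\ne0$ for some $j\in J$, then
  $|\epsilon_j|=\mu|q_j-y_j-\lambda\sign y_j|\ge\mu\delta/2$, which
  violates~\eqref{eq:test2}.
\end{proof}

\section{Identification of the support}
\label{sec:ident}

We now determine the size of $\Fail_r$. The first two subsections treat
the step-size~\eqref{eq:step} and the third one treats exact line
search.

\subsection{Failure on an open set}

Let $y\in U_r$ and $t\ge1$. Then $G=s\scp{Bd}{d}$, so that
Lemma~\ref{lem:normal} and~\eqref{eq:apriori} give
\[
  \rho=2s\scp{Ax}{x}-\norm x^2+\bigO(r)\norm x^2 .
\]
This allows us to eliminate $\rho^+=(1-s)\rho$ from the next step. We
apply Lemma~\ref{lem:normal} at $y^+$ and use, for each eigenvalue $b$
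of $A$, the identity
\[
  (1-s-sb)^2+(1-s)(2sb-1)=s^2(1+b^2-t).
\]
The result is
\begin{equation}
  \label{eq:next}
  \begin{aligned}
    2\scp{Bd^+}{d^+}&=s^2\scp{2A(\id+A-t)^2x}{x}+\bigO(r)\norm x^2,\\
    2G^+&=s^2\scp{(\id+A^2-t)x}{x}+\bigO(r)\norm x^2 .
  \end{aligned}
\end{equation}
The component of $x$ for the eigenvalue $b$ is multiplied by
$-s(1+b-t)$. For later use we note that
\begin{equation}
  \label{eq:dominate}
  |1+b-t|\le1+\kappa-t\qquad\text{if }\
  3\kappa-2\le b\le\kappa\ \text{ and }\ t\le2\kappa,
\end{equation}
with strict inequality if $3\kappa-2<b<\kappa$. Let $\xtop$ be the
component of $x$ for the eigenvalue $\kappa$, and let $\xlow$ be the
sum of its components for eigenvalues $b\le1/2$.

\begin{theorem}
  \label{thm:window}
  Let $1/2<\kappa<\kappa^*$. There is $\gamma>0$ such that the
  following holds for small $r$. Let $y\in U_r$ satisfy $h\ne0$, $t>1$
  and one of the conditions
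  \begin{enumerate}
  \item[(a)] $\xlow=0$,
  \item[(b)] $\kmin\ge3\kappa-2$ and
    $\norm{\xlow}\le\gamma\norm{\xtop}$.
  \end{enumerate}
  Then $y\in\Fail_r$. In particular, if $\kmin\ge3\kappa-2$, then
  $\Fail_r$ has interior points in $\ell^1$ and
  $\liminf_{r\to0}|\Fail_r|/|U_r|>0$. If $\kmin>1/2$, a run from $U_r$
  identifies the support by its first step or not at all.
\end{theorem}
\begin{proof}
  Put $Q(b,t)=2b(1+b-t)^2-(1+b^2-t)$. We show that $Q(b,t)>0$ for
  $1/2<b<\kappa^*$ and all $t$. With $z=1+b^2-t$ we have
  $Q=2b(z+b(1-b))^2-z$, which is positive for $z\le0$. For $z>0$ the
  inequality of the arithmetic and geometric means gives
  \[
    Q\ge\bigl(8b^2(1-b)-1\bigr)z=(2b-1)(1+2b-4b^2)\,z>0 .
  \]
  Since $t$ lies in the compact interval $[1,2\kappa]$, it follows
  from~\eqref{eq:next} that
  \[
    \scp{Bd^+}{d^+}-G^+\ge c\norm{x-\xlow}^2-C\norm{\xlow}^2-Cr\norm x^2
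  \]
  with constants $c,C>0$. We have $x\ne0$ by~\eqref{eq:apriori}. Hence,
  for small $\gamma$ and $r$ the right-hand side is positive, that is,
  $t^+>1$. Also $h^+\ne0$. Condition~(a) is inherited by $y^+$, and so
  is~(b) by~\eqref{eq:dominate}. By induction no step is full.

  If $x$ lies in a narrow open cone around the eigenspace of $\kappa$
  and $\rho/\norm x^2$ is small and positive, then $t$ is close to
  $2\kappa>1$. Together with~\eqref{eq:box} this proves the statements
  on the size of $\Fail_r$. For $\kmin>1/2$ condition~(a) always holds.
\end{proof}

If $x$ is an eigenvector for $\kappa$, then $x^+$ is a multiple of $x$,
and~\eqref{eq:next} becomes
\begin{equation}
  \label{eq:phi}
  t^+=\varphi(t)+\bigO(r),\qquad
  \varphi(t)=\frac{2\kappa(1+\kappa-t)^2}{1+\kappa^2-t},
\end{equation}
uniformly on compact subsets of $[1,2\kappa[$. This leads to an exact
criterion which needs no condition on $\kmin$.

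\begin{theorem}
  \label{thm:iff}
  The iteration~\eqref{eq:step} identifies the support from every
  starting point in $\ell^1$ if and only if $\kappa\le1/2$. For
  $\kappa>1/2$, each $\Fail_r$ contains points of every direction.
\end{theorem}
\begin{proof}
  For $\kappa\le1/2$ all steps in $U_r$ are full by~\eqref{eq:apriori}.
  The case $1/2<\kappa<3/4$ follows from Theorem~\ref{thm:window}(a).
  Let $\kappa\ge3/4$. Then $\varphi$ has the fixed point
  $t^*=(1+\kappa)^2/(1+2\kappa)\in{]1,2\kappa[}$, and
  \[
    \varphi'(t^*)+1=-\frac{2\kappa^3+3\kappa^2-2\kappa-1}{2\kappa^3}<0 .
  \]
  Hence, there is a compact interval $T\subset{]1,2\kappa[}$ whose
  endpoints are mapped by $\varphi$ outside of $T$, to opposite sides.
  We fix a direction and a small eigenvector $x$ for $\kappa$, and let
  $\rho$ vary in $[0,4\kappa\norm x^2]$. Then $t_0$ moves continuously
  from $2\kappa$ to a value below $1$, so $t_0(R_0)=T$ for a compact
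  interval $R_0$. If $t_k(R_k)=T$, then~\eqref{eq:phi} and the
  intermediate value theorem give a compact interval
  $R_{k+1}\subset R_k$ with $t_{k+1}(R_{k+1})=T$. Any
  $\rho\in\bigcap_kR_k$ is positive and gives a run without full steps.
\end{proof}

\subsection{Failure on a Cantor set}

In this subsection let $\kappa>\kappa^*$ and $\kappa\ne1$. For
$z=1+\kappa^2-t>0$ we can write
\begin{equation}
  \label{eq:square}
  \varphi(t)=2\kappa\Bigl(\sqrt z-\frac{\kappa|1-\kappa|}{\sqrt z}\Bigr)^2+\omega,
  \qquad \omega=8\kappa^2\max\{1-\kappa,0\}.
\end{equation}
Thus $\varphi$ is strictly convex with minimum $\omega$ and has two
inverse branches $\psi_-<\psi_+$ on $]\omega,\infty[$. We have
$\varphi(1)=\varphi(2\kappa)=2\kappa$, and $\kappa>\kappa^*$ gives
$\omega<1$. Hence, a middle part of $[1,2\kappa]$ is mapped into the
region of full steps. As usual for maps with a hole~\cite{pianigiani},
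we estimate the remaining mass with the transfer operator. Here a
suitable weight can be given explicitly.

\begin{lemma}
  \label{lem:weight}
  There is a compact interval
  $T\subset{]\max\{\omega,\frac12\},1+\kappa^2[}$ which contains
  $[1,2\kappa]$ in its interior and satisfies $\psi_\pm(T)\subset T$.
  Moreover, there are $\theta_0<1$ and a function $f$, smooth and
  positive near $T$, such that
  \[
    \beta_++\beta_-\le\theta_0\ \text{ on }T,\qquad\text{where}\quad
    \beta_\pm=\frac{(f\circ\psi_\pm)\,|\psi_\pm'|}{f}.
  \]
\end{lemma}
\begin{proof}
  We have $\varphi'(2\kappa)=2\kappa(2\kappa-1)/(1-\kappa)^2>1$. Hence,
  for $b$ slightly larger than $2\kappa$ we get $\varphi(b)>b$, and
  $a=\psi_-(\varphi(b))$ satisfies $\max\{\omega,\frac12\}<a<1$. Put
  $f(t)=((t-a)(b-t))^{-1/2}$. Comparing roots and leading coefficients
  shows
  \[
    (t-a)(b-t)=\tfrac1{2\kappa}(1+\kappa^2-t)(\varphi(b)-\varphi(t)).
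  \]
  By~\eqref{eq:square}, the functions $z_\pm=1+\kappa^2-\psi_\pm$
  satisfy $\sqrt{z_-(t)}-\sqrt{z_+(t)}=\sqrt{(t-\omega)/(2\kappa)}$.
  Since $z_-$ increases and $z_+$ decreases, we obtain
  \begin{equation}
    \label{eq:arcsine}
    \sum_\pm f(\psi_\pm(t))|\psi_\pm'(t)|
    =\sqrt{\frac{2\kappa}{\varphi(b)-t}}\,\sum_\pm\frac{|z_\pm'(t)|}{\sqrt{z_\pm(t)}}
    =\frac1{\sqrt{(t-\omega)(\varphi(b)-t)}} .
  \end{equation}
  On $]a,b[$ this is at most $\theta_0f(t)$ with
  $\theta_0=\sqrt{(b-a)/(b-\omega)}$. Finally, take $2\kappa<b'<b$ and
  $T=[\psi_-(\varphi(b')),b']$. Then $\psi_\pm(T)\subset T$ because
  $\varphi(b')>b'$.
\end{proof}

Next we transfer this estimate from $\varphi$ to the actual iteration.

\begin{lemma}
  \label{lem:cantor}
  There are $\eta,C>0$ and $\theta<1$, depending only on $\kappa$, with
  the following property. Fix a direction and a sufficiently small
  $x\ne0$, and assume that
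  \begin{equation}
    \label{eq:narrow}
    \kmin\ge\kappa-\eta,\qquad\text{or}\qquad
    \kmin>3\kappa-2\ \text{ and }\ \norm{x-\xtop}\le\eta\norm{\xtop}.
  \end{equation}
  Then the set $R_k$ of those $\rho\in[0,4\kappa\norm x^2]$ for which
  $t_0,\dots,t_k\ge1$ consists of $2^k$ disjoint compact intervals of
  total length at most $C\theta^k\norm x^2$. The intersection of the
  $R_k$ is a Cantor set, and all but countably many of its points give
  runs which do not identify the support.
\end{lemma}
\begin{proof}
  In this proof all constants depend only on $\kappa$. We choose $r$
  such that $\norm p\norm x$, $\gamma_0\norm x^2$ and
  $\gamma_1\norm x^2$ are at most $\eta$ on $U_r$. We take the initial
  $x$ so small that the whole segment of starting points lies in $U_r$.
  For an iterate we put
  \[
    e=\frac x{\norm x},\qquad \zeta=\frac\rho{\norm x^2},\qquad
    \tau=\frac{2\kappa\norm x^2}{\norm x^2+\rho}.
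  \]
  By~\eqref{eq:dominate}, condition~\eqref{eq:narrow} is preserved by
  steps with $t\ge1$. In both of its cases it gives
  \begin{equation}
    \label{eq:narrow2}
    \norm{(A-\kappa)e}=\bigO(\eta),\qquad
    \norm{\id+A-t}\le|1+\kappa-t|+\eta\quad(1\le t\le2\kappa).
  \end{equation}
  We parametrize the segment by $\tau_0$, denote derivatives with
  respect to $\tau_0$ by a dot, and put $V=\norm{\dot x}/\norm x$ and
  $D=f(\tau)|\dot\tau|$.

  \emph{Step 1: One iteration.} Consider an iterate with
  $\zeta\le4\kappa$. Call a quantity \emph{negligible} if it is
  $\bigO(\eta)$ and its derivative is $\bigO(\eta)(|\dot\tau|+V)$.
  By~\eqref{eq:narrow2} and $\norm{\dot e}\le V$, the five quantities
  \[
    \scp{p}{x},\quad\gamma_0\norm x^2,\quad\gamma_1\norm x^2,\quad
    \scp{(A-\kappa)e}{e},\quad\norm{(A-\kappa)e}^2
  \]
  are negligible. With $N=\norm{(\id+A-t)e}^2$, Lemma~\ref{lem:normal}
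  gives
  \[
    t=\frac{2\scp{Ae}{e}+\gamma_0\norm x^2\zeta^2}
    {1+\zeta(1+\scp{p}{x}+\gamma_1\norm x^2\zeta)},\qquad
    \tau^+=\frac{2\kappa N}{N+\zeta t(t-1)}\quad\text{if }t\ge1 .
  \]
  Both expressions are smooth functions of $\tau$ and the five
  quantities. If the latter vanish, they equal $\tau$ and
  $\varphi(\tau)$, and the last denominator equals
  $1+\kappa^2-\tau\ge(1-\kappa)^2>0$. Hence,
  \begin{equation}
    \label{eq:negl}
    t-\tau\ \text{ is negligible, and so is }\ \tau^+-\varphi(\tau)
    \ \text{ if }t\ge1 .
  \end{equation}

  Now let $t\ge1$ and $\varphi(\tau)\in T$. Then $|1+\kappa-t|$ is
  bounded away from zero. We differentiate $x^+=x-s(\id+A)x$ and use
  $\norm{x^+}=s\sqrt N\norm x$, \eqref{eq:narrow2} and~\eqref{eq:negl}.
  This gives
  \[
    V^+\le(1+\bigO(\eta))V+C_1D
  \]
  with a constant $C_1$. Define $M$ by $M/\theta_0=M+C_1+1$. If
  $V\le MD$ and $D>0$, then~\eqref{eq:negl} shows
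  \begin{equation}
    \label{eq:expand}
    D/D^+=\beta_\pm(\varphi(\tau))+\bigO(\eta),
  \end{equation}
  where the sign is the one with $\tau=\psi_\pm(\varphi(\tau))$. Since
  $\beta_\pm\le\theta_0$, we conclude for small $\eta$ that
  $V^+\le MD^+$ and $D^+>0$.

  \emph{Step 2: The intervals.} We show by induction that $R_k$
  consists of $2^k$ disjoint compact intervals with two properties. On
  each of them $V_k\le MD_k$ and $D_k>0$, and each has one endpoint
  with $\rho_k=0$ and one with $t_k=1$.

  For $k=0$ we have $V_0=0$, so $t_0$ is strictly monotone
  by~\eqref{eq:negl}. It equals $2\kappa+\bigO(\eta)$ for $\rho=0$ and
  is less than $1$ at the other end by~\eqref{eq:apriori}.

  Let $R$ be an interval of $R_k$. On $R$ the function $\tau_k$ moves
  strictly monotonically from $2\kappa$ to $1+\bigO(\eta)$. Hence, the
  condition $\varphi(\tau_k)\in T$ defines two disjoint subintervals
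  $R^\pm$, each of which contains one endpoint of $R$. Between them we
  have $\tau_{k+1}\le\min T+\bigO(\eta)$, so $t_{k+1}<1$
  by~\eqref{eq:apriori} and~\eqref{eq:negl}. On $R^\pm$ we have
  $\tau_{k+1}\ge1/2$ and thus $\zeta_{k+1}\le4\kappa$. Step~1 gives
  $V_{k+1}\le MD_{k+1}$ and $D_{k+1}>0$ there, so $t_{k+1}$ is strictly
  monotone on $R^\pm$ by~\eqref{eq:negl}. At both endpoints of $R$ we
  have $\rho_{k+1}=0$ and hence $t_{k+1}=2\kappa+\bigO(\eta)>1$. At the
  other endpoints of $R^\pm$ we have $t_{k+1}<1$. Thus each of $R^\pm$
  contains exactly one interval of $R_{k+1}$, and it has the two
  properties.

  \emph{Step 3: The total length.} The intervals of $R_k$ are labelled
  by words $(i_0,\dots,i_{k-1})$ of signs. Fix $\tau'\in T$ and define,
  for each word, $\hat\tau_k=\tau'$ and
  $\hat\tau_j=\psi_{i_j}(\hat\tau_{j+1})$. Suppose that the interval of
  this word contains a point with $\tau_k=\tau'$. At this point
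  $\tau_j=\psi_{i_j}(\tau_{j+1})+\bigO(\eta)$ by~\eqref{eq:negl}. The
  maps $\psi_\pm$ contract the metric $f(t)|dt|$ on $T$ by the factor
  $\theta_0$. Hence, $\tau_j-\hat\tau_j=\bigO(\eta)$ uniformly in $j$
  and $k$, and~\eqref{eq:expand} gives
  \[
    \frac1{|\dot\tau_k|}\le
    C_2\prod_{j=0}^{k-1}\bigl(\beta_{i_j}(\hat\tau_{j+1})+C_2\eta\bigr).
  \]
  We sum over $i_0$, then over $i_1$, and so on. By
  Lemma~\ref{lem:weight} the sum over all words is at most
  $C_2\theta^k$, where $\theta=\theta_0+2C_2\eta<1$ for small $\eta$.
  Integration over $\tau'\in T$ bounds the length of $R_k$ in the
  parameter $\tau_0$. Since $\rho=(2\kappa/\tau_0-1)\norm x^2$, the
  stated estimate follows.

  By Steps 2 and 3 the set $\bigcap_kR_k$ is a Cantor set. A point in
  it identifies the support only if $\rho_k=0$ for some $k$, and then
  it is an endpoint of an interval of $R_k$.
\end{proof}

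\begin{theorem}
  \label{thm:null}
  Let $\kappa>\kappa^*$. Assume that $\kmin>3\kappa-2$, or that
  $\kappa>1$ and $\kmin\ge\kappa-\eta$ with $\eta$ from
  Lemma~\ref{lem:cantor}. Then, for small $r$ and every direction,
  $\Fail_r$ is uncountable and $|\Fail_r|=0$.
\end{theorem}
\begin{proof}
  The first assumption implies $\kappa<1$, so Lemma~\ref{lem:cantor}
  applies in both cases and shows that $\Fail_r$ is uncountable. By the
  lemma, \eqref{eq:apriori} and Fubini's theorem, the points of
  $\Fail_r$ which satisfy~\eqref{eq:narrow} form a null set. This
  settles the second case.

  In the first case, the strict form of~\eqref{eq:dominate} shows that
  the quotient $\norm{x-\xtop}/\norm{\xtop}$ decreases by a fixed
  factor in each step. Hence, every point of $\Fail_r$ with $\xtop\ne0$
  is mapped into the above null set after finitely many steps. It
  remains to show that the rational map $(x,\rho)\mapsto(x^+,\rho^+)$
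  on $\{t>1\}$ pulls back null sets to null sets.

  We discard the closed null set on which $t$ is an eigenvalue of
  $\id+A$. Then a preimage $(x(s),\rho(s))$ of a given point is
  determined by its step-size $s$, which solves $s\,t(x(s),\rho(s))=1$.
  This rational equation fails at $s=0$ and therefore has finitely many
  solutions. So the map has finite fibers, and by the rank theorem its
  Jacobian does not vanish identically. Being rational, the Jacobian
  vanishes only on a null set, and the claim follows.
\end{proof}

\begin{remark}[Chaotic step-sizes]
  For $\kappa\to\infty$ the map $z\mapsto\varphi(2\kappa z)/(2\kappa)$
  tends to $(1-2z)^2$, which is conjugate to the full logistic map.
  Formula~\eqref{eq:arcsine} with $b=2\kappa$ says that $\varphi$ maps
  the arcsine law on $[1,2\kappa]$ to the arcsine law on
  $[\omega,2\kappa]$. For $\kappa>1$ the region of full steps receives
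  the mass $\frac2\pi\arcsin(1/\sqrt{2\kappa})$. This suggests an
  explanation for the irregular inner iteration counts
  $27,32,85,83,1,12,97,1$ in~\cite[Table~2]{lorenz}, although we do not
  claim that our spectral assumptions hold in that experiment.
\end{remark}

\subsection{Exact line search}

In this subsection $s$ minimizes $E(y+sd)$ over $[0,1]$, and $\Fail_r$
refers to this rule. We make no assumption on $\kmin$ and $\kappa$.
Estimate~\eqref{eq:linear} and Lemma~\ref{lem:normal} remain valid. For
$y\in U_r$ the function $s\mapsto E(y+sd)$ is quadratic on $[0,1]$ with
second derivative $\scp{(\id+B)d}{d}$, and its value at $s=1$ is given
by~\eqref{eq:descent}. Hence, $s=1/\max\{1,t\}$, where now
\[
  t=\frac{\scp{(\id+B)d}{d}}{G+\frac12\norm d^2}.
\]
At the point $(rx,r^2\rho)$ this tends to
$\scp{(\id+A)x}{x}/(\norm x^2+\rho/2)$ as $r\to0$, locally uniformly
for $\rho>0$.

Let $1<a_1<\dots<a_m$ be the distinct eigenvalues of $\id+A$, let
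$x_{(i)}$ be the corresponding components of $x$, and put
$z_i=2\norm{x_{(i)}}^2/\rho$ and $Z=\sum_iz_i$. In the limit the
iteration becomes the map
\[
  \Theta(z)_i=z_i\,\frac{(t-a_i)^2}{t(t-1)},\qquad
  t=\frac{\sum_ia_iz_i}{1+Z}.
\]
Its domain consists of those $z\in{]0,\infty[}^m$ for which $t>1$ and
$t\notin\{a_1,\dots,a_m\}$. We define an infinite measure on
${]0,\infty[}^m$ by
\[
  d\nu=\phi(z)\prod_i\frac{dz_i}{z_i},\qquad
  \phi(z)=\frac t{1+Z}=\frac{\sum_ia_iz_i}{(1+Z)^2}.
\]
The proof of the next lemma sums over the roots of a rational equation,
as in the classical argument for Boole's
transformation~\cite{adler}.

\begin{lemma}
  \label{lem:nu}
  For every measurable set $S$ we have
  $\nu(\Theta^{-1}S)\le(1-1/a_m)\,\nu(S)$.
\end{lemma}
\begin{proof}
  A preimage of $z'$ has the form $z_i=z_i'\,t(t-1)/(t-a_i)^2$, where
  $t>1$ must satisfy $\sum_iz_i(a_i-t)=t$. This condition is equivalent
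  to
  \[
    F(t):=\frac1{t-1}+\sum_i\frac{z_i'}{t-a_i}=0 .
  \]
  The function $F$ has exactly $m$ zeros, one between any two
  consecutive poles. At such a zero
  \[
    -F'(t)=\frac1{(t-1)^2}+\frac Z{t(t-1)}=\frac{t+Z(t-1)}{t(t-1)^2}.
  \]
  In the coordinates $\log z_i$ the derivative of $\Theta$ is the
  identity plus a matrix of rank one. Its determinant is
  \begin{align*}
    1+\sum_i\frac{z_i(a_i-t)}{1+Z}\Bigl(\frac2{t-a_i}-\frac{2t-1}{t(t-1)}\Bigr)
    &=-\frac{t+Z(t-1)}{(1+Z)(t-1)}\\
    &=\phi(z)\,(t-1)F'(t).
  \end{align*}
  Hence, $\nu(\Theta^{-1}S)$ is the integral over $S$, with respect to
  $\prod_idz_i'/z_i'$, of
  \[
    -\sum_{F(t)=0}\frac1{(t-1)F'(t)}.
  \]
  This is minus the sum of the finite residues of $1/((t-1)F(t))$. From
  \[
    (t-1)F(t)=1+Z'+\frac1t\sum_i(a_i-1)z_i'+\bigO(t^{-2})\qquad(t\to\infty)
  \]
  we see that it equals $\sum_i(a_i-1)z_i'/(1+Z')^2$, which is at most
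  $(1-1/a_m)\phi(z')$.
\end{proof}

\begin{theorem}
  \label{thm:ls}
  Let the step-sizes be chosen by exact line search and fix a
  direction. For almost every $(x,\rho)$, the run from $(rx,r^2\rho)$
  identifies the support for all sufficiently small $r$, in a number of
  steps which does not depend on $r$. In particular,
  $|\Fail_r|/|U_r|\to0$ as $r\to0$.
\end{theorem}
\begin{proof}
  First we show that the set $S_\infty$ of points at which all iterates
  of $\Theta$ are defined is null. Since $\nu$ is infinite, we have to
  control how fast an orbit approaches the boundary. For $R\ge0$ and
  $0<\eta\le1/4$ put
  \[
    \Omega_R=\{z:\min_iz_i\ge\exp(-R)\},\qquad
    N_\eta=\{z:\min_i|t-a_i|<\eta\}.
  \]
  We claim that, with $C$ depending only on the $a_i$,
  \begin{equation}
    \label{eq:volumes}
    \nu(\Omega_R)\le C(1+R)^m,\qquad
    \nu(\Omega_R\cap N_\eta)\le C\eta^{1/4}(1+R)^m .
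  \end{equation}
  Indeed, we have $\phi\le a_m/(1+Z)$ and
  $(1+Z)^{-1/2}\le\prod_i(1+z_i)^{-1/(2m)}$. This gives the first
  bound, and also the second one for the part where
  $1+Z\ge\eta^{-1/2}$. On the rest of $N_\eta$ there is an $i$ with
  $|\sum_j(a_j-a_i)z_j-a_i|\le\eta^{1/2}$. Since $a_i>1$, some $z_j$
  with $j>i$ is bounded below by a positive constant. If the other
  coordinates are fixed, this $z_j$ lies in an interval of length
  $\bigO(\eta^{1/2})$. Integrating first in $z_j$
  proves~\eqref{eq:volumes}.

  Outside of $N_\eta$ we have $\Theta(z)_i\ge z_i\eta^2/a_m^2$. Hence,
  an orbit which starts in $\Omega_R$ and avoids $N_\eta$ before time
  $k$ lies in $\Omega_{R(k)}$ at time $k$, where
  $R(k)=R+2k\log(a_m/\eta)$. We split $S_\infty\cap\Omega_R$ according
  to the time of the first visit to $N_\eta$. With $\theta=1-1/a_m$,
  Lemma~\ref{lem:nu} gives
  \[
    \nu(S_\infty\cap\Omega_R)\le
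    \sum_{k\ge0}\theta^k\nu(\Omega_{R(k)}\cap N_\eta)
    +\lim_{k\to\infty}\theta^k\nu(\Omega_{R(k)}).
  \]
  By~\eqref{eq:volumes} the limit is zero, and for fixed $R$ the sum is
  $\bigO(\eta^{1/4}|\log\eta|^m)$. Letting $\eta\to0$ and then
  $R\to\infty$ shows $\nu(S_\infty)=0$.

  By Lemma~\ref{lem:nu}, the orbits which meet the null set where
  $t\in\{1,a_1,\dots,a_m\}$ also start in a null set. The map
  $(x,\rho)\mapsto z$ pulls back null sets to null sets. Hence, for
  almost every $(x,\rho)$ there is a $k$ such that the limit iteration
  satisfies $t_0,\dots,t_{k-1}>1>t_k$. These finitely many strict
  inequalities persist for the run from $(rx,r^2\rho)$ if $r$ is small,
  so this run contains a full step. The last claim follows
  from~\eqref{eq:box} and dominated convergence.
\end{proof}

\section{Full algorithm and termination properties}
\label{sec:full}

We return to the step-size~\eqref{eq:step}. The starting point of the
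inner loop is left free in~\cite[Algorithm~4]{lorenz}. We take the
current outer iterate, $y^0=u$. If $u$ is a minimizer $\bar u$ of
$\Psi$, then $\bar y=\bar u$. In the next theorem $I$, $\kmin$ and
$\kappa$ refer to this subproblem.

\begin{theorem}
  \label{thm:stall}
  Let the subproblem at $\bar u$ be non-degenerate with
  $1/2<\kappa<\kappa^*$ and $\kmin\ge3\kappa-2$, and let
  $\sigma\in{]0,1[}$. Then the inner loop never ends for all $u$ in an
  open subset of $\ell^1$ whose closure contains $\bar u$. If
  $\kmin>1/2$, there is $c>0$ such that this happens for all $u$ near
  $\bar u$ with
  \begin{equation}
    \label{eq:cusp}
    0<\norm[1]{u_J}<c\norm{u_I-\bar u_I}^2 .
  \end{equation}
\end{theorem}
\begin{proof}
  The point $\bar y$ depends non-expansively on $u$. Hence, for $u$
  near $\bar u$ the set $I$ and the signs of $\bar y_I$ do not change,
  and $\delta$ is bounded below by some $\delta_0>0$. We choose $r$ as
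  in Theorem~\ref{thm:window} and such that $4r\le(1-\sigma)\delta_0$.
  Since $E(u)-E(\bar y)\le(\Psi(u)-\Psi(\bar u))/\mu$, we have
  $u\in U_r$ if $u$ is close to $\bar u$ in $\ell^1$. Then
  $\norm{y^k-u}\le2r$ for all $k$. By Lemma~\ref{lem:link} the loop
  never ends if $u\in\Fail_r$.

  At $y=u$, the optimality of $\bar u$ gives $d_I=-(B(u-\bar u))_I$.
  By~\eqref{eq:d},
  \[
    x=A(u_I-\bar u_I)+\bigO(\norm[1]{u_J}),\qquad
    \rho\le4\lambda\norm[1]{u_J}.
  \]
  Let~\eqref{eq:cusp} hold with a small $c$, and let $u_I-\bar u_I$ lie
  in a narrow open cone around the eigenspace of $\kappa$. Then $t>1$
  and Theorem~\ref{thm:window}(b) applies. For $\kmin>1/2$ we get $t>1$
  without the cone, and Theorem~\ref{thm:window}(a) applies.
\end{proof}

The defect is easy to remove. The points $w$ do not inherit the entries
of earlier iterates, so one should apply the error test to them.
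Returning $w$ instead of $y$ is a familiar device, see
e.g.~\cite{chenxu}, where it is combined with a test on the duality
gap. For the test~\eqref{eq:test} it gives a bound which is the same in
every outer step and needs no non-degeneracy.

\begin{theorem}
  \label{thm:repair}
  Let $K$ be any bounded operator and $y^0=u\in\ell^1$. Then $w^k$
  passes the test~\eqref{eq:test} for every
  \[
    k\ge1+\max\{2,4L\}\,\log\frac{2(2+L)^7}{\sigma^2}.
  \]
  If $\mu\ge2\norm K^2$, then the unmodified inner loop ends as well.
  The constant $2$ in this condition cannot be lowered.
\end{theorem}
\begin{proof}
  Put $\Delta=\norm{u-\bar y}$. Since $S_\lambda$ is non-expansive, we
  have $\norm{w-\bar y}\le L\norm{y-\bar y}$ and
  $\norm d\le(1+L)\norm{y-\bar y}$. We apply~\eqref{eq:descent} to the
  first step. If it is full, then
  $E(y^1)-E(\bar y)\le\frac12\scp{Bd^0}{d^0}$. Otherwise
  $E(y^1)-E(\bar y)\le G_0\le\scp{Bd^0}{d^0}$. In both cases
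  $E(y^1)-E(\bar y)\le(2+L)^3\Delta^2$. For $k$ as stated,
  \eqref{eq:linear} gives $\norm{y^k-\bar y}\le\sigma\Delta/(2+L)^2$.

  The value of $q$ at $w^k$ is $q^k-Bd^k$, and
  $q^k-w^k\in\lambda\Sign(w^k)$. Hence, the residual at $w^k$ satisfies
  \[
    \tfrac1\mu\norm\epsilon\le\norm{Bd^k}\le L(1+L)\norm{y^k-\bar y}
    \le\sigma\bigl(\Delta-L\norm{y^k-\bar y}\bigr)\le\sigma\norm{w^k-u}.
  \]
  If $\mu\ge2\norm K^2$, then $t\le2L\le1$, so $y^{k+1}=w^k$ for all
  $k$. For the last claim apply Theorem~\ref{thm:stall} with $K=\id$ and
  $\mu$ slightly less than $2$.
\end{proof}

The modified test needs no further application of $K$ or $K^*$, since
$Bd^k$ also gives $q^{k+1}=q^k-s_kBd^k$. The point $w^k$ and its
residual have finite support, so the next outer iterate lies in
$\ell^1$ again. Hence, all outer steps are well defined, and the
analysis of the outer iteration in~\cite{solodov,lorenz} applies.

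\section{An example}
\label{sec:example}

The set~\eqref{eq:cusp} is a thin cusp, and one may hope that the outer
iterates miss it. The following example shows that the projection step
can drive them into it. It uses the tolerance $\sigma=0.1$, which is
one of the two values in the experiments of~\cite{lorenz}.

\begin{theorem}
  \label{thm:example}
  Let $K=\id$ on $\RR^2$, $g=(2,0)$, $\alpha=1$, $\mu=3/2$ and
  $0<\sigma\le1/10$, so that $\bar u=(1,0)$. For every $u^0$ near
  $\bar u$ with $u^0_1\ne1$ and $u_2^0\ne0$, the algorithm enters an
  infinite inner loop after finitely many outer steps.
\end{theorem}
\begin{proof}
  Here $I=\{1\}$ and $\kmin=\kappa=\lambda=\delta=2/3$. Let
  $u=(1+X,Y)$ be an outer iterate near $\bar u$ with $XY\ne0$ whose
  inner loop ends. By Theorem~\ref{thm:window}(a) and the first part of
  the proof of Theorem~\ref{thm:stall}, the first inner step is full.
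  Afterwards $\rho=0$, $t=4/3$ and $s=3/4$. We have
  $\bar y=(1+\frac35X,0)$ and $x^0=\frac23X$. Hence, the accepted
  iterate has $x^k=\chi x^0$ with
  $\chi=-\frac23(-\frac14)^{k-1}\in[-\frac23,\frac16]$, and
  \[
    \epsilon=(-\chi X,\,0),\qquad
    v=\bigl((\tfrac35+\tfrac25\chi)X,\ \tfrac32Y\bigr).
  \]
  Put $\vartheta=\scp{v}{\epsilon}/\norm v^2$. Then $\vartheta\ne0$,
  and $|\vartheta|\le1/9$ by~\eqref{eq:test2}. Since $Y\neq0$, we have
  $v\ne0$ and $y^k\ne u$, so the projection is carried out. Because of
  $\mu(u-y^k)=v+\epsilon$, its result is $u-(1+\vartheta)v/\mu$. In
  coordinates,
  \[
    X_{\mathrm{new}}=\bigl(1-\tfrac23(1+\vartheta)(\tfrac35+\tfrac25\chi)\bigr)X,
    \qquad Y_{\mathrm{new}}=-\vartheta Y .
  \]
  From $\frac13\le\frac35+\frac25\chi\le\frac23$ we conclude
  $|X|/2\le|X_{\mathrm{new}}|\le|X|$, and we have
  $0<|Y_{\mathrm{new}}|\le|Y|/9$. Hence, the new iterate satisfies the
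  same assumptions, and $|Y|/X^2$ has been multiplied by at most $4/9$.
  If all inner loops ended, then~\eqref{eq:cusp} would hold after
  finitely many steps, in contradiction to Theorem~\ref{thm:stall}.
\end{proof}

The iterates do not change if $K$ and $g$ are multiplied by $c>0$ and
$\alpha$ and $\mu$ by $c^2$. Hence, there is such an example for every
value of $\mu$.

\section{Conclusion}
\label{sec:conclusion}

With a strongly convex $\ell^1$ penalty, the generalized conditional
gradient method can identify the support in finitely many steps without
away steps or screening. Whether it does so depends on the conditioning
in a non-monotone way. If the active columns of $K$ are orthogonal and
of equal length, it succeeds always for $\kappa\le1/2$, fails on an
open set for $1/2<\kappa<\kappa^*$, and succeeds almost everywhere near
the solution for $\kappa>\kappa^*$, $\kappa\ne1$. The failure carries
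over to the projection proximal-point algorithm, and it is removed by
testing the points $w^k$.

Some cases remain open. For the step-size~\eqref{eq:step} we have not
determined the measure of $\Fail_r$ at $\kappa=\kappa^*$, at
$\kappa=1$, or for spectra wider than those in
Theorems~\ref{thm:window} and~\ref{thm:null}. There we only know that
$\Fail_r$ is not empty. For exact line search all spectra are covered,
but we have shown only that the relative measure of $\Fail_r$ tends to
zero, and not that $\Fail_r$ is a null set.

\end{document}
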